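# Minimum-Norm Deep Networks Need Exponentially Many Adversarial Examples on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training can take a gradient step on each new batch of adversarial examples, or it can store all of them and refit the model. Charles, Rajput, Wright and Papailiopoulos showed that refitting can take exponentially many rounds if the learner deliberately picks a bad fit. This work proves a lower bound with the same exponent for the standard idealization of deep learning, the ReLU network of minimum weight norm. The data are random, linearly separable points in $\mathbb R^d$, with constant margin and polynomially many classes. At every depth $L\ge3$, fitting any $N$ perturbed examples leaves every near-minimum-norm network with margin $O(\sqrt{L\ln N/d})$. Constant margin therefore takes $e^{\Omega(d/L)}$ examples, whatever attack produces them. By contrast, polynomially many rounds suffice for a near-minimum-norm rule at depth two, and for gradient updates at every fixed depth. The proof determines the weight norm that a deep network needs for a given margin, up to factors depending only on the depth.

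## 1 Introduction

Small input perturbations can change the predictions of an accurate classifier [2]. The main defense is *adversarial training*, which repeatedly finds such perturbations and trains on them [3]. A basic question is where the resulting robustness comes from. If the adversarial examples carry it, then any good learner should become robust by fitting them.

Charles et al. [1] studied this question for linear classifiers on separable data. With perturbations of size $\alpha$, gradient updates reach margin $\alpha$ in polynomially many rounds. An arbitrary empirical risk minimizer (ERM) may need $\exp(\Omega(d\epsilon^2/\alpha^2))$ rounds to reach margin $\epsilon$. Their slow ERM is an opponent, however, which chooses separators from a spherical code in order to stay non-robust. The natural linear ERM is the separator of minimum norm, and it needs only polynomially many rounds [4].

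Minimum norm is also the natural choice for neural networks. It describes the limit of training with small weight decay [5], and gradient flow converges in direction to stationary points of the same problem [6]. One might expect it to remove the exponential lower bound there too.

**Our contributions.** We show that the opposite holds from depth three on. On random linearly separable data, the minimum-norm network is as slow as the worst-case ERM of [1]. The result covers approximate minimizers and arbitrarily large widths. It also covers every way of choosing the perturbations, including an attacker with unlimited computation who knows the learner.

The reason is that a deep network saves norm by passing its input through a low-dimensional sketch. Any list of $N$ examples survives a sketch of dimension $O(\ln N)$. Our main technical result is that every nonlinear network with such a small norm is as fragile as the sketch.

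We complement this with polynomial upper bounds for depth two and for gradient updates. In particular, gradient-based adversarial training can produce a robust deep network while the minimum-norm fit to the very same adversarial examples is not robust.

### 1.1 Related Work

The closest works are [1] and Rajput et al. [7], who bound the margin of a worst-case ERM after data augmentation. Tsilivis et al. [8] ask whether a suitable data set alone can confer robustness, and study this empirically. Montasser et al. [9] obtain robustness from a majority vote over many ERM outputs. Our lower bound concerns a single output.

Vardi et al. [10] and Frei et al. [11] show that the implicit bias of two-layer networks can be non-robust without augmentation. Smorodinsky et al. [12] show that it can approach a robust solution only logarithmically fast. These results do not address whether adding adversarial examples repairs the problem.

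Depth is known to favor sparse or low-rank solutions [13, 14, 15], including in models with many classes [16]. Linear sketches are known to fail on adaptive inputs [17]. Robust fitting is known to require many parameters [18] or a wide first layer [19, 20]. Theorem 5 instead bounds the weight norm, at unrestricted width.

Our proof uses Talagrand's transport inequality [21], which Dohmatob [22] applied to adversarial examples for fresh test points. It also uses the trade-off between information and estimation error in a Gaussian channel, in the spirit of El Alaoui and Montanari [23]. Here that trade-off is applied once per layer, and the conclusion is transferred to the training points. The upper bounds adapt known techniques: regularized cutting planes [4, 24] and adversarial training near initialization [25, 26].

## 2 Overview

A depth-$L$ network with $K$ classes and parameters $\theta=(W_1,\dots,W_L)$ computes
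$$F(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))\in\mathbb R^K,\qquad \sigma(t)=\max\{t,0\}.$$
Our lower bounds for ReLU networks also allow a bias vector in each layer, not counted in the norm. Vector norms are Euclidean unless marked. We write $c,C$ for positive absolute constants and $c_L,C_L$ for constants depending only on $L$. Their values may change between occurrences.

The *gap* at a labeled point is $\operatorname{gap}(x,y)=F_y(x)-\max_{j\ne y}F_j(x)$. The *margin* at $(x,y)$ is
$$\inf\{\|\delta\|:\operatorname{gap}(x+\delta,y)\le0\},$$
and $\operatorname{margin}_S(\theta)$ is its minimum over a data set $S$. The *normalized gap* on a set $Z$ is
$$\rho_Z(\theta)=\frac{\inf_{(x,y)\in Z}\operatorname{gap}(x,y)}{\prod_{l=1}^L\|W_l\|_F}.$$

For $\kappa\ge1$, we call $\theta$ *$\kappa$-optimal for $Z$* if $\rho_Z(\theta)\ge\kappa^{-1}\sup_{\theta'}\rho_Z(\theta')$, where $\theta'$ ranges over the same architecture. By homogeneity and the AM–GM inequality, every solution of
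$$\min_\theta\ \sum_l\|W_l\|_F^2\quad\text{subject to}\quad\operatorname{gap}(x,y)\ge1\ \text{ for all }(x,y)\in Z\tag{1}$$
is $1$-optimal. For networks without biases, global minimizers of cross-entropy with weight decay are $\kappa$-optimal with $\kappa\to1$ as the decay tends to zero [5].

**Adversarial training.** An *$\alpha$-perturbation* of $S$ is a point $(x+\delta,y)$ with $(x,y)\in S$ and $\|\delta\|\le\alpha$. An *$\alpha$-augmentation* is a finite set of $\alpha$-perturbations that contains $S$.

In each round, an attack returns one $\alpha$-perturbation of each point of $S$. The *exact attack* maximizes the cross-entropy loss $\ln\sum_je^{F_j-F_y}$. The average of these maxima over $S$ is the robust loss $\mathcal L_{\rm rob}(\theta)$. As in [1], we count rounds and compare two kinds of update.

- *Refitting* starts from $Z=S$, adds each round's examples to $Z$, and fits a network to $Z$.
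- *$\alpha$-GD* takes one gradient step on the average loss of the examples just returned by the exact attack.

**Main results.** We use the following assumptions.

**Assumption 1.** $S=\{(x_i,i)\}_{i=1}^K$, where the $x_i\sim\mathcal N(0,I/d)$ are independent. The number $K$ is even, $d\le K\le e^{cd}$, and $d$ is sufficiently large in terms of $L$.

**Assumption 2.** $0<\alpha\le1/2$.

**Assumption 3.** Every hidden layer has width at least $2d$.

Robust classification of these data is easy.

**Lemma 1.** *With probability at least $1-e^{-cd}$,*
$$|\langle x_i,x_j\rangle-\mathbf 1\{i=j\}|\le0.01\quad\text{for all }i,j.\tag{2}$$
*In that case the linear classifier $F_j(x)=\langle x_j,x\rangle$ has margin at least $0.68$, and has gap at least $1/4$ on all $\alpha$-perturbations. Every architecture satisfying Assumption 3 can compute it.*

*Proof.* Bernstein's inequality and a union bound give (2). For $i\ne j$ we then have $\langle x_i-x_j,x_i\rangle\ge0.98$ and $\|x_i-x_j\|\le1.43$, which give both estimates. The hidden layers can carry $(\sigma(x),\sigma(-x))$, from which $x$ is recovered linearly. ∎

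For $K$ a sufficiently large polynomial in $d$, our results are as follows.

**Theorem 1 (Informal).** *At depth $L\ge3$, refitting with any $O(1)$-optimal networks and any attack needs $\exp(\Omega(d\epsilon^2/(L\alpha^2)))$ rounds to reach margin $\epsilon$.*

**Theorem 2 (Informal).** *At depth two, for every $\kappa>1$, some $\kappa$-optimal refitting rule reaches margin $\alpha$ in polynomially many rounds.*

**Theorem 3 (Informal).** *At every fixed depth, $\alpha$-GD on a network of polynomial width reaches margin $\alpha$ in polynomially many rounds.*

## 3 Fundamental Limits of Adversarial Training for Deep Networks

The main theorem holds for all augmentations at once, so no assumption on the attack is needed.

**Theorem 4.** *Fix $L\ge3$. With probability at least $1-e^{-cd}$ over $S$ in Assumption 1, the following holds for all $\alpha$ and all architectures satisfying Assumptions 2 and 3. Let $Z$ be any $\alpha$-augmentation of size $N$, let $\theta$ be any $\kappa$-optimal network for $Z$, and put*
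$$k=\ln K+\alpha^2\ln N.$$

*(a) If $K\ge d^{2L}$, then at 90% or more of the points of $S$ the margin is at most*
$$C\kappa^{1/(L-2)}\sqrt{Lk/d}.$$

*(b) Let $R=\kappa^2(Ck)^{L-2}$. If $K\ge d\min\{d,R\}$, then at 90% or more of the points of $S$ the margin is at most $\sqrt{R/d}$.*

For $L=3$, part (b) gives the bound of part (a) already when $K\ge d^2$. After $t$ rounds we have $N\le K(t+1)$, and solving for $t$ gives the following.

**Corollary 1.** *Suppose $K\ge d^{2L}$, or $L=3$ and $K\ge d^2$. Let $\epsilon\ge C\kappa^{1/(L-2)}\sqrt{L\ln K/d}$. On the event of Theorem 4, if refitting with $\kappa$-optimal networks has margin at least $\epsilon$ after $t$ rounds, then*
$$t+1\ \ge\ \exp\left(\frac{c\,d\,\epsilon^2}{L\,\alpha^2\,\kappa^{2/(L-2)}}\right).$$

Far fewer classes still give a superpolynomial bound. If $K\approx d^{1+a}$ with $0<a<1$, part (b) shows that solutions of (1) have margin $O(d^{-(1-a)/2})$ until $N\ge\exp(\Omega(d^{a/(L-2)}))$.

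### 3.1 The Norm Cost of Margin

Theorem 4 follows by comparing two estimates. The first says that every augmentation has a fit of small norm.

**Lemma 2.** *Suppose (2) holds, and let $Z$ and $k$ be as in Theorem 4. There is an absolute constant $C_0$ such that, for every integer $p$ with $C_0k\le p\le d$, some network with hidden widths $2p$ and no biases satisfies*
$$\rho_Z(\theta)\ge\frac1{20\sqrt{Kd\,(2p)^{L-2}}},\qquad \operatorname{margin}_S(\theta)\ge\frac15\sqrt{p/d}.$$

The second says that every fit of small norm has small margin.

**Theorem 5.** *Fix $L\ge3$. There is an absolute constant $C_1$ such that, with probability at least $1-e^{-cd}$ over $S$, the following hold for all integers $1\le r\le d$ and all networks of all widths.*

*(a) If $K\ge d^{2L}$ and $\rho_S(\theta)\ge C_1/\sqrt{Kd\,r^{L-2}}$, then the margin is at most $C_1\sqrt{Lr/d}$ at 90% or more of the points of $S$.*

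*(b) If $K\ge dr$ and $\rho_S(\theta)\ge C_1/\sqrt{Kdr}$, then the margin is at most $C_1\sqrt{r/d}$ at 90% or more of the points of $S$.*

The two estimates match. Suppose $K\ge d^{2L}$ and $C\sqrt{\ln K/d}\le\epsilon\le1/5$. Among networks with gap at least $1$ and margin at least $\epsilon$ on $S$, they give
$$\inf\ \prod_l\|W_l\|_F=\Theta_L\!\left(\sqrt{Kd}\,\big(\epsilon\sqrt d\big)^{L-2}\right).\tag{3}$$
Thus each layer beyond the second multiplies the norm needed for margin $\epsilon$ by about $\epsilon\sqrt d$.

We now give the key step of Theorem 5. Write $\sigma_\beta(t)=\sigma(t+\beta)-\sigma(\beta)$. This function is $1$-Lipschitz and vanishes at zero. A *normalized map* is a function
$$z(x)=W_{L-1}\,\sigma(W_{L-2}\cdots\sigma(W_1x)),\qquad\|W_l\|_F\le1,$$
in which each neuron may use its own activation $\sigma_\beta$. We suppress the offsets $\beta$, which account for biases. The next lemma shows that a small perturbation makes one random input look like an independent one.

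**Lemma 3.** *Let $z$ be a normalized map, let $r\ge1$, and let $X,X'\sim\mathcal N(0,I/d)$ be independent. On an extension of the probability space there is $U\sim\mathcal N(0,I/d)$ with*
$$\mathbb E\|U-X\|^2\le\frac{(L-2)r}{d},\qquad\mathbb E\|z(U)-z(X')\|^2\le\frac4{d\,r^{L-2}}.$$

*Proof.* Let $z_l$ be the preactivation of layer $l$ on input $X'$, so that $z_{L-1}=z(X')$. Put $\tau_l^2=r^{-l}/d$. With independent standard Gaussian vectors $G_l$, define noisy observations and estimates by
$$Y_l=\sigma(z_l)+\tau_lG_l,\qquad\hat z_1=0,\qquad\hat z_{l+1}=W_{l+1}Y_l\qquad(1\le l\le L-2).$$
We have $\mathbb E\|z_1\|^2\le1/d$ and $\hat z_{l+1}-z_{l+1}=\tau_lW_{l+1}G_l$. Therefore
$$\mathbb E\|z_l-\hat z_l\|^2\le\tau_{l-1}^2\qquad(1\le l\le L-1).\tag{4}$$

Mutual information is at most the expected KL divergence to any reference law. Given $Y_{<l}$, use the reference law $\mathcal N(\sigma(\hat z_l),\tau_l^2I)$. Then
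$$I(X';Y_l\mid Y_{<l})\le\frac{\mathbb E\|\sigma(z_l)-\sigma(\hat z_l)\|^2}{2\tau_l^2}\le\frac r2 .$$
By the chain rule, $Y=(Y_1,\dots,Y_{L-2})$ satisfies $I(X';Y)\le(L-2)r/2$.

Talagrand's inequality [21] states that any law $\nu$ can be coupled to $\mathcal N(0,I/d)$ with mean squared distance at most $\frac2d\mathrm{KL}(\nu\,\|\,\mathcal N(0,I/d))$. Let $\nu_Y$ be the law of $X'$ given $Y$. Since $X$ is independent of $Y$, we may couple $X$ optimally to $U\sim\nu_Y$ conditionally on $Y$. Averaging over $Y$ gives
$$\mathbb E\|U-X\|^2\le\tfrac2dI(X';Y)\le(L-2)r/d.$$

Finally, $(U,Y)$ and $(X',Y)$ have the same law. By (4), both $z(U)$ and $z(X')$ are within $\tau_{L-2}$ of $\hat z_{L-1}$ in root mean square. The triangle inequality finishes the proof. ∎

Lemma 3 concerns fresh inputs, whereas a trained network depends on $S$. Appendix B closes this gap by showing that the hidden layers cannot treat most of the $K$ training points specially.

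### 3.2 Two Classes and Two Points

Theorem 4 needs many classes. For linear convolutional networks, a similar failure occurs on the two-point data set of [1]. Gunasekar et al. [13] showed that the least squared weight norm of a full-width, depth-$L$ linear convolutional network computing $x\mapsto\langle w,x\rangle$ is proportional to $\|\hat w\|_{2/L}^{2/L}$. Here $\hat w$ is the unitary discrete Fourier transform of $w$.

**Theorem 6.** *Let $S=\{(\gamma e_0,1),(-\gamma e_0,-1)\}$, where $e_0$ is the first coordinate vector. Let $L\ge3$ and $0<\alpha\le\gamma/2$, and let $Z$ be any $\alpha$-augmentation of size $N$. Every minimizer of $\|\hat w\|_{2/L}$ subject to $y\langle w,x\rangle\ge1$ on $Z$ satisfies*
$$\operatorname{margin}_S(w)\le C\sqrt{\frac{\gamma^2}{d}+\frac{\alpha\gamma\ln N}{\sqrt d}}.$$

Reaching a constant fraction of the best margin $\gamma$ therefore takes $e^{\Omega(\sqrt d)}$ examples. The proof is in Appendix C.

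## 4 Adversarial Training with Two Layers

The dependence on $\epsilon$ in (3) disappears if we set $L=2$. The next theorem confirms that depth three is where near-optimality starts to force exponential time. In this section, optimality is among two-layer networks of all widths without biases.

**Theorem 7.** *Let $S$ be any data set with $\|x\|+\alpha\le2$ for all its points. Suppose some two-layer network has normalized gap at least $\rho_*>0$ on the set of all $\alpha$-perturbations. For each $\lambda\in(0,1/4]$, there is a refitting rule that always returns a $(1+3\lambda)$-optimal network and, with the exact attack, reaches margin $\alpha$ within*
$$\frac{Cd}{\lambda\rho_*^2}\ln\frac9{\lambda\rho_*}$$
*rounds.*

For the data of Assumption 1, Lemma 1 allows $\rho_*=1/(9\sqrt{Kd})$, so the number of rounds is polynomial. The rule may use a very wide network, which Theorem 4 also permits. The proof is in Appendix D.

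## 5 Adversarial Training with Gradient-based Updates

Consider a network without biases whose hidden layers have width $m$. Initialize the hidden weights independently from $\mathcal N(0,2/\text{fan-in})$ and set $W_L=0$. Train all layers by $\alpha$-GD with step size $d/(18m)$.

**Theorem 8.** *Let $S$ have $n$ points and $K$ classes, with $\|x\|+\alpha\le2$ for all its points. Suppose a linear classifier of Frobenius norm one has gap at least $\rho>0$ on all $\alpha$-perturbations. Let $L,T\ge2$ and $m\ge C_LdT^2/\rho^6$. With probability at least $1-e^{-d}$,*
$$\frac1T\sum_{t<T}\mathcal L_{\rm rob}(\theta_t)\le\frac1T\left(2+\frac{72\cdot2^L\ln^2(KT)}{\rho^2}\right).$$

The proof is in Appendix E. A point with nonpositive gap has loss at least $\ln2$. Hence $\mathcal L_{\rm rob}<(\ln2)/n$ implies margin at least $\alpha$. Lemma 1 allows $\rho=1/(5\sqrt K)$, and combining Theorems 4 and 8 gives the following.

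**Corollary 2.** *Let $L=3$, $K=2d^2$ and $\alpha=1/2$. For some $T=O(K^2\ln^2K)$ and a polynomial width, the following both hold with probability at least $1-e^{-cd}$.*

1. *One of the first $T$ iterates of $\alpha$-GD has margin at least $1/2$.*
2. *Let $Z$ consist of $S$ and all adversarial examples from that run. Every solution of (1) in the same architecture has margin $O(\sqrt{\ln d/d})$ at 90% or more of the points of $S$.*

## 6 Conclusion

The exponential lower bound of [1] does not require a hostile learner. From depth three on, minimizing the weight norm is enough, and no choice of perturbations avoids it. In this setting, the robustness produced by gradient-based adversarial training cannot be transferred to a minimum-norm learner through its adversarial examples.

Three questions remain. Theorem 4 covers near-global minimizers, and says nothing about stationary points of (1) that are far from optimal. It needs more classes than dimensions, so binary classification with fully connected ReLU networks is open. Finally, Theorem 7 does not settle the case of exact minimizers at depth two.

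## Appendix A: Proof of Lemma 2 and Theorem 4

The appendices use standard symmetrization, contraction and concentration inequalities [27]. We also use that an $a\times b$ standard Gaussian matrix with $a\ge b$ has operator norm at most $3\sqrt a$, except with probability $e^{-a/2}$.

*Proof of Lemma 2.* Let $\Pi\in\mathbb R^{p\times d}$ have independent $\mathcal N(0,1/p)$ entries. Since $p\ge C_0\ln K$, the Johnson–Lindenstrauss lemma and Gaussian concentration show that, with probability at least $3/4$,
$$|\langle\Pi x_i,\Pi x_j\rangle-\langle x_i,x_j\rangle|\le0.01\ \text{ for all }i,j,\qquad\|\Pi\|_F^2\le1.1d,\qquad\|\Pi\|_{\rm op}\le3\sqrt{d/p}.$$
For $v=x_i-x_j$ with $i\neq j$, we then have
$$\|v\|\ge1.4,\qquad\|\Pi v\|^2\le2.08,\qquad\langle\Pi v,\Pi x_i\rangle\ge0.96.$$

Fix $(x_i+\delta,i)\in Z$ and $j\ne i$. Write $\delta=\lambda v+\delta'$ with $\delta'\perp v$, so that $|\lambda|\le1/2.8$. Given $\Pi v$, the variable $\langle\Pi v,\Pi\delta'\rangle$ is a centered Gaussian with variance at most $\alpha^2\|\Pi v\|^2/p$. Thus
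$$\mathbb P\big(\|\Pi v\|^2\le2.08,\ \langle\Pi v,\Pi\delta'\rangle<-0.05\big)\le e^{-cp/\alpha^2}.$$
We have $p/\alpha^2\ge C_0\ln(KN)$. For $C_0$ large, the union of these at most $KN$ events has probability at most $1/4$. Hence some $\Pi$ satisfies the earlier bounds and, for every point of $Z$ and every $j\ne i$,
$$\langle\Pi v,\Pi(x_i+\delta)\rangle\ge0.96-0.75-0.05=0.16.$$

Let $W_1$ stack $\Pi$ and $-\Pi$, let $W_2=\dots=W_{L-1}=I_{2p}$, and let row $j$ of $W_L$ be $(\Pi x_j,-\Pi x_j)$. This network computes $F_j(x)=\langle\Pi x_j,\Pi x\rangle$, and
$$\prod_l\|W_l\|_F^2\le2.2d\cdot(2p)^{L-2}\cdot2.04K.$$
This gives the bound on $\rho_Z$. The linear function $F_i-F_j$ is at least $0.96$ at $x_i$ and has gradient norm at most $4.35\sqrt{d/p}$. This gives the margin. ∎

*Proof of Theorem 4.* Work on the events of Lemma 1 and Theorem 5. By Lemma 1, a $\kappa$-optimal network has $\rho_Z>0$. It therefore classifies $S$ correctly, and its margin at each $x_i$ is at most $\|x_i-x_j\|\le1.43$. Put
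$$p=\lceil C_0k\rceil,\qquad r=\begin{cases}\lceil2p(20C_1\kappa)^{2/(L-2)}\rceil&\text{for part (a),}\\ \lceil(20C_1\kappa)^2(2p)^{L-2}\rceil&\text{for part (b).}\end{cases}$$
If $p>d$ or $r>d$, the claimed bound exceeds $1.43$ for $C$ large, and we are done.

Otherwise, pad the network of Lemma 2 with zeros so that it fits the architecture. Then $\kappa$-optimality gives
$$\rho_S(\theta)\ge\rho_Z(\theta)\ge\frac1{20\kappa\sqrt{Kd(2p)^{L-2}}}.$$
By the choice of $r$, this is the hypothesis on $\rho_S$ in the corresponding part of Theorem 5. Part (a) follows. In part (b), taking $C$ large ensures $r\le R$ and $C_1^2r\le R$. Hence $K\ge dr$, and the margin bound is at most $\sqrt{R/d}$. ∎

## Appendix B: Proof of Theorem 5

Rescale each $W_l$ to Frobenius norm one, adjusting any biases accordingly. This multiplies $F$ by a positive constant, and the gap on $S$ becomes at least $\rho:=\rho_S(\theta)$. Let $z(x)$ be the preactivation of the last hidden layer minus its value at $x=0$. Subtracting the value at zero in every layer shows that $z$ is a normalized map.

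Pair the indices as $\{1,2\},\{3,4\},\dots$, and write $i^*$ for the partner of $i$. Let $a_i$ be row $i$ of $W_L$. Since $\sum_i\|a_i-a_{i^*}\|^2\le4$, at least 96% of the indices satisfy $\|a_i-a_{i^*}\|\le10/\sqrt K$. For these $i$ and any $u$,
$$F_{i^*}(u)-F_i(u)\ge\rho-\frac{10}{\sqrt K}\|z(u)-z(x_{i^*})\|.\tag{5}$$
It therefore suffices to find, for 94% of the indices, a point $u$ near $x_i$ with $\|z(u)-z(x_{i^*})\|\le\rho\sqrt K/10$.

### B.1 Proof of part (a)

We first reduce to finitely many maps, using Maurey's sampling argument.

**Lemma 4.** *For $0<\xi\le d^{-1/2}$, there is a family $\mathcal M$ of normalized maps with $\ln|\mathcal M|\le C_L\xi^{-4}\ln(1/\xi)$ and the following property. For every normalized map $z$, of any widths, some $\tilde z\in\mathcal M$ satisfies*
$$\big|\,\|z(u)-z(x)\|-\|\tilde z(u)-\tilde z(x)\|\,\big|\le\xi\qquad\text{whenever }\|u\|,\|x\|\le2.$$

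*Proof.* On inputs of norm at most $2$, every layer has norm at most $2$. Consider one nonlinear layer, with incoming rows $u_j$ and outgoing columns $v_j$. It computes
$$G(h)=\sum_jv_j\,\sigma_{\beta_j}(\langle u_j,h\rangle).$$
Let $A=\sum_j\|u_j\|\|v_j\|\le1$. If $A=0$, then $G=0$ and we replace the layer by zero neurons. Otherwise, draw $J$ with probability $\|u_J\|\|v_J\|/A$. By homogeneity,
$$G(h)=A\,\mathbb E\big[\bar v_J\,\sigma_{\bar\beta_J}(\langle\bar u_J,h\rangle)\big],$$
where $\bar u_j,\bar v_j$ are the corresponding unit vectors and $\bar\beta_j=\beta_j/\|u_j\|$.

Let $\tilde G$ replace this expectation by an average over $s$ independent samples. Then $\tilde G$ is a layer of width $s$ whose two matrices can both be taken to have Frobenius norm $\sqrt A\le1$. For the $t$-th sample, put $f_t=\langle\bar v_{J_t},y\rangle$ and $g_t=\sigma_{\bar\beta_{J_t}}(\langle\bar u_{J_t},h\rangle)$. Symmetrization with random signs $\varepsilon_t$ gives
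$$\mathbb E\sup_{\|h\|\le2}\|G(h)-\tilde G(h)\|\le\frac2s\,\mathbb E\sup_{\|h\|\le2,\ \|y\|\le1}\sum_t\varepsilon_tf_tg_t.$$

The expected supremum of $\sum_t\varepsilon_tf_t$ is at most $\sqrt s$. By contraction, that of $\sum_t\varepsilon_tg_t$ is at most $2\sqrt s$. Now write $fg=((f+g)^2-(f-g)^2)/4$, and note that squaring is $6$-Lipschitz on $[-3,3]$. A second contraction bounds the right side above by $18/\sqrt s$.

Fix a sample attaining this bound, and treat each nonlinear layer in turn. Later layers are $1$-Lipschitz, so $z$ changes by at most $18L/\sqrt s$. With $s=\lceil(72L/\xi)^2\rceil\ge d$, distances change by at most $\xi/2$.

Replace the final matrix $W$ by the $s\times s$ matrix $(W^\top W)^{1/2}$. This preserves distances and the Frobenius norm. Clip all offsets to $[-2,2]$, which does not change the activations on $[-2,2]$. The map now has at most $2Ls^2$ parameters, each in $[-2,2]$. Its values on the ball are $C_L$-Lipschitz in these parameters. A $c_L\xi$-net of the admissible parameters has at most $(C_Ls/\xi)^{2Ls^2}$ points and gives $\mathcal M$. ∎

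Fix $r$ and put $\tau=(dr^{L-2})^{-1/2}$. For a normalized map $z$, call a pair $(x,x')$ *good* if $\|x'\|\le2$ and some $u$ with $\|u\|\le2$ satisfies
$$\|u-x\|\le10\sqrt{Lr/d},\qquad\|z(u)-z(x')\|\le20\tau.$$
Take $u=U$ from Lemma 3. By Markov's inequality, each of these two conditions fails with probability at most $0.01$. For large $d$, the event $\max\{\|U\|,\|X'\|\}>2$ also has probability at most $0.01$. An independent Gaussian pair is therefore good with probability at least $0.97$.

Apply Hoeffding's inequality to the $K/2$ independent pairs, averaging the two orders within each pair. For a fixed $z$, the pair $(x_i,x_{i^*})$ is good for at least 94% of the indices, except with probability $e^{-0.0009K}$.

Take $\mathcal M$ from Lemma 4 with $\xi=\tau$. Since $r\le d$, we have $\ln|\mathcal M|\le C_Ld^{2L-2}\ln d$, whereas $K\ge d^{2L}$. For large $d$, a union bound makes the preceding conclusion hold for all $r$ and all maps in $\mathcal M$, except with probability $e^{-cK}$.

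On this event, every normalized map $z$ has the following property. For 94% of the indices, some $u$ within $10\sqrt{Lr/d}$ of $x_i$ satisfies $\|z(u)-z(x_{i^*})\|\le21\tau$. By (5), part (a) holds for any $C_1\ge210$. ∎

### B.2 Proof of part (b)

We use two events that depend only on the data. The first is that the matrix with rows $x_i$ has operator norm at most $3\sqrt{K/d}$. It fails with probability at most $e^{-K/2}$.

For the second, let $\mathcal G$ consist of the functions $\sum_lc_l\sigma_{\beta_l}(\langle w_l,\cdot\rangle)$ on $\mathbb R^{2d}$ with $\|w_l\|\le1$ and $\sum_l|c_l|\le2$. Put
$$\Psi=\sup_{g\in\mathcal G}\Big[\frac1K\sum_i|g(x_i,x_{i^*})|-\mathbb E|g(X,X')|\Big].$$
The odd and the even indices each give $n=K/2$ independent samples $\zeta_1,\dots,\zeta_n\in\mathbb R^{2d}$. Symmetrization, contraction and convexity give
$$\mathbb E\Psi\le\frac4n\,\mathbb E\sup_{\|w\|\le1,\ \beta}\Big|\sum_t\varepsilon_t\sigma_\beta(\langle w,\zeta_t\rangle)\Big|.$$

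Given the samples, we may restrict to $|\beta|\le D:=\max_t\|\zeta_t\|$. Expanding $\sigma_\beta$ and using contraction bounds the expectation over signs by $5D\sqrt n$. Also, $\mathbb ED\le3$ because $\ln K\le d$. Hence $\mathbb E\Psi\le C/\sqrt K$.

As a function of $(x_1,\dots,x_K)$, the quantity $\Psi$ is $\sqrt{8/K}$-Lipschitz. Gaussian concentration gives the second event, $\Psi\le C/\sqrt K$, except with probability $e^{-d/16}$.

Now fix a network. Let $Q$ be the projection onto the top $r$ right singular vectors of $W_1$, so that $\|W_1(I-Q)\|_{\rm op}\le r^{-1/2}$. Define
$$u_i=Qx_{i^*}+(I-Q)x_i.$$
By the first event,
$$\frac1K\sum_i\|u_i-x_i\|^2\le\frac4K\sum_i\|Qx_i\|^2\le\frac{36r}d.\tag{6}$$

For a vector $v$, put
$$g_v(x,x')=\big\langle v,\ \sigma\big(W_1(Qx'+(I-Q)x)\big)-\sigma(W_1x')\big\rangle.$$
Suppose $\|v\|=1$. The rows $w_l$ of $W_1$ satisfy $\sum_l|v_l|\|w_l\|\le1$, so $g_v\in\mathcal G$. Given $QX'$, the variable $g_v(X,X')$ is the difference of two independent copies of an $r^{-1/2}$-Lipschitz function of $\mathcal N(0,(I-Q)/d)$. The Gaussian Poincaré inequality gives $\mathbb Eg_v^2\le2/(rd)$. Using the second event and $K\ge rd$, we obtain for every $v$
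$$\frac1K\sum_i|g_v(x_i,x_{i^*})|\le\frac{C\|v\|}{\sqrt{rd}}.$$

Apply this with $v=W_2^\top G$ for a standard Gaussian vector $G$, and average over $G$. We have $\mathbb E|\langle G,h\rangle|=\sqrt{2/\pi}\,\|h\|$ and $\mathbb E\|W_2^\top G\|\le1$. Since $z$ is a $1$-Lipschitz function of $W_2\sigma(W_1x)$, this yields
$$\frac1K\sum_i\|z(u_i)-z(x_{i^*})\|\le\frac C{\sqrt{rd}}.\tag{7}$$
By Markov's inequality, the individual terms obey (6) and (7), with larger constants, for 94% of the indices. Together with (5), this proves part (b) for $C_1$ large. ∎

## Appendix C: Proof of Theorem 6

By scaling, assume $\gamma=1$. Index coordinates by $t\in\mathbb Z_d$. Each constraint has the form $\langle w,e_0+\delta\rangle\ge1$ with $\|\delta\|\le\alpha\le1/2$.

For $\omega$ uniform in $\mathbb Z_d$, let $f_\omega(t)=\cos(2\pi\omega t/d)$. Then $\langle f_\omega,e_0\rangle=1$. The variable $\langle f_\omega,\delta\rangle$ has mean $\delta_0\ge-1/2$ and absolute value at most $\alpha\sqrt d$. By Parseval's identity, its second moment is at most $\alpha^2$.

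Let $w^\circ$ be the average of $s=\lceil64\alpha\sqrt d\ln N\rceil$ independent copies of $f_\omega$. Bernstein's inequality gives
$$\mathbb P\big(\langle w^\circ,e_0+\delta\rangle<1/4\big)\le\exp\Big(-\frac s{32\alpha\sqrt d}\Big)\le N^{-2}.$$
So $4w^\circ$ is feasible for some outcome. The Fourier transform of $w^\circ$ has at most $2s$ nonzero entries and has $\ell_1$ norm $\sqrt d$.

Put $\nu=2/L\le2/3$, and let $w$ be a minimizer. Since $S\subseteq Z$, we have $\|\hat w\|_1\ge\sqrt d\,w_0\ge\sqrt d$. Comparing with $4w^\circ$ gives
$$\|\hat w\|_\nu\le4(2s)^{1/\nu-1}\sqrt d\le4(2s)^{1/\nu-1}\|\hat w\|_1.$$
Hölder's inequality gives $\|\hat w\|_1\le\|\hat w\|_\nu^{\vartheta}\|w\|^{1-\vartheta}$ with $\vartheta=\nu/(2-\nu)$. Since $\vartheta/(1-\vartheta)=\nu/(2-2\nu)\le1$, the two inequalities combine to $\|\hat w\|_1\le4\sqrt{2s}\,\|w\|$. Therefore
$$\operatorname{margin}_S(w)=\frac{w_0}{\|w\|}\le4\sqrt{2s/d},$$
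which is the claimed bound. ∎

## Appendix D: Proof of Theorem 7

**The rule.** Put $\Lambda=d\ln(9/(\lambda\rho_*))$ and $q=1+\lambda/\Lambda$. Since $\rho_*\le2\sqrt2$, we have $1<q\le2$. Fix a $(\lambda\rho_*/3)$-net $\mathcal U$ of the unit sphere with $|\mathcal U|\le e^\Lambda$. For coefficients $v=(v_u)_{u\in\mathcal U}$ with $v_u\in\mathbb R^K$, define
$$F^v(x)=\sum_uv_u\,\sigma(\langle u,x\rangle),\qquad|v|_q=\Big(\sum_u\|v_u\|^q\Big)^{1/q}.$$
Then $|v|_q\le|v|_1\le e^\lambda|v|_q$. Balancing each neuron realizes $F^v$ with $\|W_1\|_F\|W_2\|_F=|v|_1$. Let $v_Z$ minimize $|v|_q$ over the convex set where $F^v$ has gap at least $1$ on $Z$. The rule returns the balanced network for $(2\ln K)v_Z$.

**Near-optimality.** Take any network with normalized gap $\rho\ge\rho_*$ on $Z$. After rescaling, it has unit incoming vectors, outgoing vectors whose norms sum to at most $1$, and gap at least $\rho$. Rounding the incoming vectors to $\mathcal U$ changes the gap by at most $2\sqrt2\,\lambda\rho_*/3\le\lambda\rho$. Hence
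$$|v_Z|_q\le\frac1{(1-\lambda)\rho}.\tag{8}$$
The rule is therefore $e^\lambda/(1-\lambda)$-optimal, and $e^\lambda/(1-\lambda)\le1+3\lambda$ for $\lambda\le1/4$.

**Progress.** Let $v=v_Z$, and let $v'$ be the next round's solution. If the current margin is below $\alpha$, the exact attack returns a point with loss at least $\ln2$, and hence with gap at most $\ln K$. At that point, $F^v$ has gap at most $1/2$ and $F^{v'}$ has gap at least $1$. The gap is $2\sqrt2$-Lipschitz in $|\cdot|_1$, so $|v'-v|_q\ge1/8$.

For $1\le q\le2$, elements of $L_q$ satisfy [28]
$$\tfrac12\big(|a+b|_q^2+|a-b|_q^2\big)\ge|a|_q^2+(q-1)|b|_q^2.$$
This applies to our norm because Euclidean space embeds isometrically in $L_q$. Take $a=(v+v')/2$ and $b=(v'-v)/2$. The midpoint $a$ is feasible for $Z$, so $|a|_q\ge|v|_q$. Thus
$$|v'|_q^2\ge|v|_q^2+\frac{q-1}{128}.$$
By (8), $|v_Z|_q^2\le2/\rho_*^2$ in every round. So at most $256\Lambda/(\lambda\rho_*^2)$ rounds have margin below $\alpha$. ∎

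## Appendix E: Proof of Theorem 8

Put $\mu=2^{-L/2}\rho$ and $\xi=\mu^2/8$. Since $\rho\le2\sqrt2$, we have $\mu\le\sqrt2$ and $\xi\le1/4$. Set $V_1=\sqrt{d/m}\,W_1$, $V_l=W_l$ for $1<l<L$, and $A=\sqrt{m/d}\,W_L$. Then
$$F(x)=A\phi(x),\qquad\phi(x)=\sigma(V_{L-1}\cdots\sigma(V_1x)).$$
In these variables, $\alpha$-GD has step size $1/18$ on $A$ and step size at most $d/(18m)$ on each $V_l$. We write $A_t,\phi_t$ for the values in round $t$.

**Initial features.** Let $\chi(u)=(\sqrt{1-u^2}+(\pi-\arccos u)u)/\pi$, and define
$$H(x,x')=\|x\|\|x'\|\,\chi^{\circ(L-1)}\!\left(\frac{\langle x,x'\rangle}{\|x\|\|x'\|}\right).$$
By [29, Theorem 3], for fixed unit vectors $x,x'$ and $0<\xi'\le c_L$,
$$\mathbb P\big(|\langle\phi_0(x),\phi_0(x')\rangle-H(x,x')|>\xi'\big)\le C_Le^{-c_Lm\xi'^2}.$$
Except with probability $Le^{-m/2}$, every initial $V_l$ has operator norm at most $5$. Both kernels are then $C_L$-Lipschitz on the sphere. A union bound over a $c_L\xi$-net, together with homogeneity, gives
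$$|\langle\phi_0(x),\phi_0(x')\rangle-H(x,x')|\le\xi\qquad\text{for all }\|x\|,\|x'\|\le2.\tag{9}$$
Since $m\ge C_Ld/\xi^3$, the total failure probability is at most $e^{-d}$.

**A robust output layer.** The Taylor coefficients of $\chi$ are nonnegative, and its linear coefficient is $1/2$. Hence $H(x,x')-2^{1-L}\langle x,x'\rangle$ is a positive semidefinite kernel.

Take any $\alpha$-perturbations $(x_b,y_b)$, labels $j_b\ne y_b$, and convex weights $p_b$. By (9),
$$\Big\|\sum_bp_b(e_{y_b}-e_{j_b})\phi_0(x_b)^\top\Big\|_F^2\ge2^{1-L}\Big\|\sum_bp_b(e_{y_b}-e_{j_b})x_b^\top\Big\|_F^2-2\xi\ge2^{1-L}\rho^2-2\xi\ge\mu^2.$$
The second inequality follows by pairing with the given linear classifier. By the separation theorem, some $B$ with $\|B\|_F=1$ makes $B\phi_0$ have gap at least $\mu$ on all $\alpha$-perturbations.

**Movement of the features.** As long as every $V_l$ is within Frobenius distance $1$ of its initial value, we have $\|\phi_t(x)\|\le C_L$ on the ball of radius $2$. Hence $\|A_t\|_F\le C_LT$, and each gradient with respect to $V_l$ has norm at most $C_LT$. By induction, each $V_l$ moves by at most $C_LT^2d/m$ during the first $T$ steps.

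The width assumption therefore gives $\|\phi_t(x)-\phi_0(x)\|\le\xi$ for all $t\le T$ and $\|x\|\le2$. It follows that $\|\phi_t(x)\|\le3$, and that $B\phi_t$ has gap at least $\mu/2$ on all $\alpha$-perturbations.

**Descent.** Let $\mathcal L_t(A)$ be the average loss of $A\phi_t$ on the examples of round $t$. This function is convex, and $\mathcal L_t(A_t)=\mathcal L_{\rm rob}(\theta_t)$. The matrix $A^\circ=2\ln(KT)B/\mu$ satisfies $\mathcal L_t(A^\circ)\le1/T$.

A softmax vector $\pi$ obeys $\|\pi-e_y\|^2\le2(1-\pi_y)^2\le-2\ln\pi_y$. Thus $\|\nabla\mathcal L_t\|_F^2\le18\mathcal L_t$. Convexity now gives
$$\|A_{t+1}-A^\circ\|_F^2\le\|A_t-A^\circ\|_F^2-\tfrac1{18}\mathcal L_t(A_t)+\tfrac19\mathcal L_t(A^\circ).$$
Summing over $t<T$ with $A_0=0$ yields
$$\sum_{t<T}\mathcal L_{\rm rob}(\theta_t)\le18\|A^\circ\|_F^2+2=\frac{72\cdot2^L\ln^2(KT)}{\rho^2}+2.\qquad∎$$
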